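# Pure simplicial coupling forbids weak synchrony under Hebbian plasticity with short memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This Letter studies Kuramoto oscillators with a bounded unimodal frequency density on pure $d$-simplicial complexes, $d\ge2$, with coupling $\lambda$ and Hebbian weights of learning rate $\varepsilon$ and saturation rate $\mu$. Neither phases nor weights are assumed stationary. For the infinite all-to-all complex we prove that every solution desynchronizes when $\lambda\varepsilon/\mu$ is small relative to the frequency spread, uniformly in $\mu$. For uniform frequencies this places the true threshold within a constant factor of the mean-field one. When $d\lambda\varepsilon\le16\mu^2/3$ we prove a gap theorem: either all order parameters tend to zero, or the upper limit of a two-time order parameter is at least a fixed positive number. For long memory we obtain a weaker dichotomy with an error of order $\mu$. For frequencies confined to an interval that is small compared with $\mu$, incoherence with Hebbian initial weights is nonlinearly stable at every coupling. The first two results hold in time-averaged form on finite random complexes of fixed mean degree $k$, with error $O(k^{-1/4})$ over arbitrarily long times.

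---

Interactions among three or more units change the way oscillator ensembles gain and lose coherence [1]. Pure three-body coupling produces multistability [2], and it can give a synchronization transition that exists only at finite size [3]. Skardal and Arenas [4] found that synchrony collapses abruptly as such a coupling is lowered and does not return when it is raised. They also computed the smallest nonzero order parameter along their family of stationary states.

Hebbian plasticity, a standard ingredient of pairwise oscillator models [5], was brought to pure simplicial complexes by Kachhvah and Jalan [6]. Their simulations of triads and tetrads show a first-order desynchronization, an onset fixed by the ratio of the learning parameters, and no forward transition. They explain the onset by setting the weights to their stationary values and following one branch of locked states. Related adaptive models have been analysed in a similar way [7] or by averaging the weights over rows [8]. Such calculations locate the end of a branch. They do not exclude periodic or chaotic states that keep some synchrony at much weaker coupling, or that lose it continuously.

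Rigorous results address other settings. For static pairwise coupling they include nonlinear Landau damping [9, 10] and Dietert's global stability theorem at weak coupling [10]. For pairwise plastic networks they include phase locking [11] and the stability of equilibria [12]. Continuum limits, mean-field limits and fast-adaptation reductions are also available [13–15]. We know of no earlier theorem that excludes weak synchrony among all solutions of an adaptive simplicial model.

In this Letter we prove one. The main obstacle is that the learned weights exert a force even in a perfectly incoherent population, so incoherence is not a small perturbation of free rotation. We show that under an explicit condition this force cannot stop oscillators of different frequencies from dephasing. We then show that the remaining force cannot undo the dephasing while coherence is weak.

**Adaptive $d$-simplex interaction:** Take a pure $d$-complex on $N$ vertices, $d\ge2$, with mean simplex degree $k$. Let $\mathcal S_i$ be the family of $d$-element sets $\sigma$ that form a simplex with $i$. The model of [6] is

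$$
\dot\theta_i=\omega_i+\frac\lambda k\sum_{\sigma\in\mathcal S_i}B_{i\sigma}\sin x_{i\sigma},\qquad
\dot B_{i\sigma}=\varepsilon\cos x_{i\sigma}-\mu B_{i\sigma},\qquad
x_{i\sigma}=\sum_{j\in\sigma}\theta_j-d\theta_i, \tag{1}
$$

with $\lambda,\varepsilon,\mu>0$. Triads and tetrads are $d=2$ and $d=3$. Solutions are taken in the invariant, attracting region $|B|\le\varepsilon/\mu$.

In the *infinite system* the vertices form a probability space, and $k^{-1}\sum_\sigma$ becomes the average over $d$ independent vertices. Initial phases and weights need only be measurable, and Picard iteration gives a unique global solution. The frequency $\omega$ has a bounded unimodal density $g$, for instance a uniform, Gaussian or Lorentzian one. Put

$$K=\frac{\lambda\varepsilon}{2\mu},\qquad \Gamma=\sup g,$$

and write $\langle\cdot\rangle$ for the average over vertices.

A finite system is compared with the infinite one through its *defect* $\delta=W_2+2K\,\mathrm{disc}$. Here $W_2$ is the quadratic Wasserstein distance from the empirical frequency distribution to $g$, and

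$$
\mathrm{disc}^2=\sup_{|z_1|=\dots=|z_N|=1}\ \frac1N\sum_i\Big|\frac1k\sum_{\sigma\in\mathcal S_i}\prod_{j\in\sigma}z_j-\langle z\rangle^d\Big|^2 .
$$

For the infinite system we set $\delta=0$.

Besides $R_m=|\langle e^{im\theta}\rangle|$, $m\ge1$, we use the two-time order parameters

$$
Z_\pm(t,s)=\big\langle e^{i(\theta(t)\pm\theta(s))}\big\rangle,\qquad
Q(t)^2=\frac\mu2\int_0^te^{-\mu(t-s)/2}|Z_+(t,s)|^2\,ds. \tag{2}
$$

Since $|Z_+(t,t)|=R_2(t)$, the quantity $Q$ measures two-cluster order over the memory time of the weights. In a phase-locked state $Q\to R_2$.

**Desynchronization of every solution:** The first result holds for every memory time.

**Theorem 1.** *There is $c_d>0$ such that, if $K\Gamma\le c_d$, every solution of the finite or infinite system satisfies*

$$\limsup_{T\to\infty}\frac1T\int_0^TR_m^2\,dt\le C\,\Gamma\delta ,$$

*where $C$ depends only on $d$ and $m$. In the infinite system $Q(t)\to0$ and $R_m(t)\to0$ for all $m\ge1$.*

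**Absence of weak synchrony:** The main result does not require $K\Gamma$ to be small.

**Theorem 2.** *For every $\Lambda>0$ there is $r=r(d,\Lambda)>0$ with the following property. Suppose that*

$$K\Gamma\le\Lambda,\qquad d\lambda\varepsilon\le\tfrac{16}3\mu^2 .$$

*Then, for every solution of the finite or infinite system and every bounded time interval $I$ on which $Q\le r$,*

$$\int_IR_m^2\,dt\le C\,\Gamma\,(1+\delta|I|),$$

*where $C$ depends only on $d,\Lambda,m$. In the infinite system, every solution either has $\limsup_{t\to\infty}Q\ge r$, or has $Q\to0$ and $R_m\to0$ for all $m\ge1$.*

To compare with [6], take the infinite system with $g$ uniform on $[-\Delta,\Delta]$. The locked states $\sin 2d\theta=\omega/(KR_2^d)$, $B=(\varepsilon/\mu)\cos x$, are exact solutions. They exist for

$$\lambda\ge\lambda_c=\frac{2\mu\Delta}{\varepsilon}\Big(\frac{d^2}{d^2-1}\cos\frac\pi{2d}\Big)^{-d},$$

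which gives the values $9\mu\Delta/4\varepsilon$ and $2.16\,\mu\Delta/\varepsilon$ found in [6] for $d=2,3$. Let $\lambda_*$ be the infimum of the couplings at which some solution has $Q\not\to0$. Theorems 1 and 2 give the following.

**Corollary.** *In this setting $c_d'\lambda_c\le\lambda_*\le\lambda_c$ for all $\varepsilon,\mu$, where $c_d'>0$ depends only on $d$. If $\lambda_c<\lambda_1\le16\mu^2/(3d\varepsilon)$, there is $r>0$ such that no solution at any $\lambda\le\lambda_1$ has $0<\limsup Q<r$.*

In the latter case the transition at $\lambda_*$ is discontinuous, whatever the nature of the synchronized states. For triads this covers $\Delta<32\mu/27$, including the values $\Delta/\mu=\frac12$ and $1$ simulated in [6]. For tetrads it covers $\Delta\le0.82\mu$. For pairwise plastic coupling with Gaussian frequencies, by contrast, the supplement of [6] reports a continuous transition.

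For fast enough saturation the gap appears in $R_2$ itself. Indeed $|\dot\theta|\le\Delta+2K$ gives $Q\le R_2+\sqrt8(\Delta+2K)/\mu$. So if also $\mu\ge6(\Delta+2K)/r$, then $\limsup R_2$ is either zero or at least $r/2$.

**Impact of long memory:** Without any condition on $\mu$ we obtain a weaker dichotomy.

**Theorem 3.** *For every $\Lambda>0$ there are $r,C>0$, depending only on $d$ and $\Lambda$, with the following property. Consider a solution of the infinite system with $K\Gamma\le\Lambda$. Suppose that, for all large $t$, both $|Z_\pm(t,s)|\le r$ whenever $r\le\mu(t-s)\le1/r$. Then for all $m\ge1$*

$$\limsup_{t\to\infty}\|\dot\theta-\omega\|_\infty\le C\mu,\qquad \limsup_{T\to\infty}\frac1T\int_0^TR_m^2\,dt\le C\mu\Gamma .$$

This is informative when $\mu\Gamma\ll1$. Either two-time coherence of a fixed size recurs forever, or the frequencies and the mean-square order parameters differ from those of free rotation by $O(\mu)$.

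**Persistence of incoherence:** The next result concerns the forward direction.

**Theorem 4.** *There is $c=c(d)>0$ with the following property. Consider the infinite system with $g$ supported in $[-\Delta,\Delta]$ and Hebbian initial weights $B(0)=(\varepsilon/\mu)\cos x(0)$. Assume either $\Delta\le c(\mu+K)$ or $d\lambda\varepsilon\le16\mu^2/3$. For every $\zeta>0$ there is $\zeta'>0$, depending also on the parameters, such that*

$$\big\|\mathbb E[e^{2i\theta(0)}\mid\omega]\big\|_{L^2}\le\zeta'$$

*implies $\sup_tR_2\le\zeta$ and $R_m\to0$ for all $m\ge1$.*

In particular, if $\Delta\le c\mu$, incoherence is stable at every $\lambda$. No smoothness of the perturbation is required.

**Impact of the mean simplex degree:** The complexes simulated in [6] consist of the cliques of an Erdős–Rényi graph.

**Proposition 5.** *Fix $k\ge1$. Form a complex from the $(d+1)$-cliques of $G(N,p_N)$, where $p_N$ makes the expected simplex degree equal to $k$. Then $\mathrm{disc}\le C_dk^{-1/4}$ with probability tending to one as $N\to\infty$.*

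If the frequencies are sampled independently from a density $g$ of finite variance, then $W_2\to0$. The error $\Gamma\delta$ in Theorems 1 and 2 is then $O(k^{-1/4})$, simultaneously for all initial conditions and all times. The level $r$ depends on neither $N$ nor $k$.

**Analytical discussion:** We rescale time so that $\mu=1$. This divides $\omega,K,\delta$ by $\mu$ and multiplies $\Gamma$ by $\mu$. Put

$$\ell=dK,\qquad q=KQ^2 .$$

The memory condition of Theorem 2 becomes $\ell\le8/3$. The symbol $\|\cdot\|$ denotes the $L^2$ norm over vertices. A finite system is placed on a probability space carrying a uniform vertex $i$ and a variable $\omega$ of density $g$ with $\|\omega-\omega_i\|=W_2$, and we put $\theta=\theta_i$.

*Elimination of the weights:* Solve the linear equation for $B$, as in [13], and use

$$2\cos x(s)\sin x(t)=\operatorname{Im}\big[e^{i(x(t)-x(s))}+e^{i(x(t)+x(s))}\big].$$

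This gives

$$\dot\theta=\omega+\mathcal F[\theta]+F+E, \tag{3}$$

where

$$
\mathcal F[y](t)=\operatorname{Im}\int_0^tH(t,s)e^{-id(y(t)-y(s))}ds,\qquad H(t,s)=Ke^{-(t-s)}Z_-(t,s)^d,
$$

$$
F(t)=K\operatorname{Im}\int_0^te^{-(t-s)}Z_+(t,s)^de^{-id(\theta(t)+\theta(s))}ds .
$$

The remainder $E$ has three sources. The frequencies contribute $W_2$ in norm, the replacement of the sums over $\mathcal S_i$ by $Z_\pm^d$ at most $2K(1-e^{-t})\,\mathrm{disc}$, and the initial weights at most $2Ke^{-t}(1+\mathrm{disc})$. Using $d\ge2$, we get

$$|F|\le2q,\qquad \|E(t)\|\le\delta+2Ke^{-t}. \tag{4}$$

In the infinite system the second bound holds pointwise.

Since $|B|\le\varepsilon/\mu$ persists, we may *restart*, that is, take any time as the origin. This truncates the memory integrals and lowers $Q^2$ by at most $e^{-t/2}$ in the new time.

*An energy inequality:* The following lemma abstracts the half-line energy method of Dietert [10]. Its hypothesis is a smoothness condition in the sense of Kato [16].

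**Lemma 1.** *Let $J=[t_1,t_2]$, and let $\mathcal L_t$ be bounded linear functionals with $\int_J|\mathcal L_tu|^2dt\le S\|u\|^2$ for all $u$. Then for absolutely continuous $v$,*

$$\int_J|\mathcal L_tv(t)|^2dt\le S\Big(\|v(t_1)\|^2+2\int_J\|v\|\,\|\dot v\|\Big).$$

*Proof.* We have $|\mathcal L_tv(t)|^2=|\mathcal L_tv(t_1)|^2+2\operatorname{Re}\int_{t_1}^t\overline{\mathcal L_tv(s)}\,\mathcal L_t\dot v(s)\,ds$. Integrate in $t$, exchange the integrals, and apply Cauchy–Schwarz in $t$. ∎

For $u\in L^2$, the function $U(\nu)=g(\nu)\mathbb E[u\mid\omega=\nu]$ satisfies $\int|U|^2\le\Gamma\|u\|^2$. By Plancherel's theorem, $\mathcal L_tu=\langle ue^{im\omega t}\rangle$ therefore has $S=2\pi\Gamma/|m|$. With $p(t)=\|\dot\theta-\omega\|$, Lemma 1 gives, for every $t$,

$$
\int_J|Z_\pm(t,s)|^2ds\le2\pi\Gamma\Big(1+2\int_Jp\Big),\qquad \int_JR_m^2\le2\pi\Gamma\Big(1+2\int_Jp\Big). \tag{5}
$$

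Take $J=[(t-L)_+,t]$ and average over $L>0$ with density $\frac12e^{-L/2}$. This yields

$$
\int_0^te^{-(t-s)/2}|Z_\pm(t,s)|^2ds\le2\pi\Gamma(1+2P(t)),\qquad P(t)=\int_0^te^{-(t-s)/2}p(s)\,ds. \tag{6}
$$

*Response of one oscillator to the learned weights:* Fix a solution, and with it the kernel $H$. A test oscillator with input $h$ obeys

$$\dot y=h+\mathcal F[y],\qquad y=0\ \text{ for }t\le0. \tag{7}$$

This Volterra equation has a unique solution, which depends smoothly on parameters in $h$. Because $\mathcal F$ involves only increments, $\theta-\theta(0)$ is the solution with input $\omega+F+E$.

The linearization of (7), written for the variation $w$ of $\dot y$, has the form $(1+T_y)w=h$, where

$$(T_yw)(t)=d\int_0^t\operatorname{Re}\big[H(t,s)e^{-id(y(t)-y(s))}\big]\Big(\int_s^tw\Big)ds .$$

Call $H$ *tame*, with constants $0<a\le\frac14$ and $M$, if the following hold along every solution $y$ of (7):

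- **(T1)** $\int_0^te^{(t-s)/2}|H(t,s)|\,ds\le M$.
- **(T2)** $(1+T_y)^{-1}=1+\rho_y$, with a Volterra kernel satisfying $|\rho_y(t,s)|\le Me^{-a(t-s)}$.
- **(T3)** The response $w$ to $h\equiv1$ satisfies $\int_s^tw\ge a(t-s)-M$ for $0\le s\le t$.

Thus a test oscillator forgets disturbances of its frequency, and a larger input makes it rotate faster on average.

**Lemma 2.** *The kernel $H$ is tame, with absolute constants, if either (a) the integral in (T1) is at most $1/(8d)$ for all $t$, or (b) $\ell\le8/3$.*

*Proof.* (a) The kernel of $T_y$ is bounded by $\frac18e^{-(t-s)/2}$. The Neumann series gives $|\rho_y|\le\frac18e^{-3(t-s)/8}$, so $w\ge\frac23$ when $h\equiv1$.

(b) Here $T_y$ need not be small, and we construct a contraction metric in the sense of [17]. Condition (T1) holds with $2K\le8/3$.

Regard the complex $L^2$ functions of $d$ independent vertices as a real Hilbert space with product $(\cdot,\cdot)$. Let $\mathbf n(t)=\exp i(\theta_1+\dots+\theta_d-dy)(t)$, where $\theta_1,\dots,\theta_d$ are the phases of these vertices. This is a unit vector, and

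$$(\mathbf n(t),\mathbf n(s))=\operatorname{Re}\big[Z_-(t,s)^de^{-id(y(t)-y(s))}\big].$$

Put

$$\mathbf b=\int_0^te^{-(t-s)}\mathbf n(s)\,ds,\qquad \mathbf p=\int_0^te^{-(t-s)}\Big(\int_s^tw\Big)\mathbf n(s)\,ds .$$

The linearized equation becomes

$$\dot{\mathbf b}=\mathbf n-\mathbf b,\qquad \dot{\mathbf p}=-\mathbf p+w\mathbf b,\qquad w=h-\ell(\mathbf n,\mathbf p). \tag{8}$$

Let $\beta=\|\mathbf b\|^2\in[0,1]$, and define

$$\gamma=\tfrac9{25},\qquad f=\tfrac7{10}e^{\beta/(2\gamma)}\in[0.7,3],\qquad W=\tfrac12f\|\mathbf p\|^2 .$$

Since $\dot\beta=2(\mathbf n,\mathbf b)-2\beta$,

$$\dot W=\Big[\frac f{2\gamma}\big((\mathbf n,\mathbf b)-\beta\big)-f\Big]\|\mathbf p\|^2+fw(\mathbf b,\mathbf p).$$

Writing $f\mathbf b=\mathbf n+(f\mathbf b-\mathbf n)$ gives

$$fw(\mathbf b,\mathbf p)\le w(\mathbf n,\mathbf p)+\gamma w^2+\frac{1-2f(\mathbf n,\mathbf b)+f^2\beta}{4\gamma}\|\mathbf p\|^2 .$$

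The terms containing $(\mathbf n,\mathbf b)$ cancel, which is the reason for the choice of $f$. The remaining coefficient of $\|\mathbf p\|^2$ is $[1+\beta f(f-2)-4\gamma f]/(4\gamma)$. For $f\le2$ the bracket is at most $1-1.44\cdot0.7=-0.008$. For $2\le f\le3$ it is at most $(f-1)^2-1.44f\le-0.32$. Hence

$$\dot W\le w(\mathbf n,\mathbf p)+\gamma w^2-\tfrac1{180}\|\mathbf p\|^2. \tag{9}$$

This uses only the differential equations in (8), so it holds for any initial value of $\mathbf p$.

Now $\gamma\ell\le24/25$. For $h=0$ the first two terms in (9) sum to $-\ell(1-\gamma\ell)(\mathbf n,\mathbf p)^2\le0$. The propagator $\mathcal U(t,s)$ of the homogeneous equation for $\mathbf p$ therefore decays exponentially, with absolute constants. Since $\rho_y(t,s)=-\ell(\mathbf n(t),\mathcal U(t,s)\mathbf b(s))$, (T2) follows.

For $h\equiv1$ this decay shows that $W$ is bounded. Multiply (9) by $\ell$, and use $\ell(\mathbf n,\mathbf p)=1-w$ and $\ell\|\mathbf p\|^2\ge\frac38(1-w)^2$. We obtain

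$$w\ge\ell\dot W+\tfrac1{25}w^2+\tfrac1{480}(1-w)^2\ge\ell\dot W+\tfrac1{505}.$$

Integration gives (T3). ∎

This approach needs some bound on $\ell$. In a steady field $Z_-\equiv1$, rotation at frequency $\Omega$ requires the input $\Omega+\ell\Omega/(1+d^2\Omega^2)$, which is not monotone in $\Omega$ when $\ell>8$.

*Dephasing in a tame field:* Suppose $H$ is tame. Constants may now depend on $d,a,M$. Write $\mathcal Eh(t)=\int_0^te^{-a(t-s)}h(s)\,ds$. Interpolating linearly between two inputs and using (T2) gives

$$|\dot y_1-\dot y_0|\le|h_1-h_0|+M\mathcal E|h_1-h_0|. \tag{10}$$

Let $\xi(t,\nu)$ solve (7) with constant input $\nu$. Put $V=\partial_t\xi$, and let $\rho_\nu$ be the kernel in (T2) along $\xi(\cdot,\nu)$. Then

$$
|V-\nu|\le M,\qquad |\partial_\nu^jV|\le C\quad(1\le j\le3),\qquad \partial_\nu\big(\xi(t)-\xi(s)\big)\ge a(t-s)-M. \tag{11}
$$

The first and last bounds follow from (T1) and (T3). For the middle one, differentiate (7) $j$ times. The function $(1+T_\xi)\partial_\nu^jV$ equals $1$ for $j=1$, and by induction it is bounded by $C\int|H(t,s)|(1+t-s)^jds\le C$ for $j=2,3$. Then apply (T2).

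It follows from (11) and (T1) that the first two $\nu$-derivatives of the kernel of $T_\xi$ are $O(e^{-(t-s)/4})$. The identity $\partial_\nu\rho_\nu=-(1+\rho_\nu)(\partial_\nu T_\xi)(1+\rho_\nu)$ then gives

$$|\partial_\nu^j\rho_\nu(t,s)|\le Ce^{-a(t-s)/2}\qquad(j\le2). \tag{12}$$

The next lemma uses the standard $TT^*$ argument for oscillatory integrals [18].

**Lemma 3.** *Let $m\ne0$ be an integer and $J\subset[0,\infty)$ an interval. Suppose $|\partial_\nu^jA(t,\nu)|\le1$ for $j\le2$. Then*

$$\int_J\big|\langle uA(t,\omega)e^{im\xi(t,\omega)}\rangle\big|^2dt\le C_m(1+\Gamma)\|u\|^2, \tag{13}$$

$$\Big\|\int_Jh(t)A(t,\omega)e^{im\xi(t,\omega)}dt\Big\|^2\le C_m(1+\Gamma)\int_J|h|^2. \tag{14}$$

*If $J$ is a half-line and also $|\partial_t\partial_\nu^jA|\le1$ for $j\le2$, then $1+\Gamma$ can be replaced by $\Gamma$.*

*Proof.* Let $\chi_n\ge0$ be the translates of a smooth cutoff, with $\chi_n=1$ on $[n,n+1]$ and support in $[n-1,n+2]$. By (11), two integrations by parts give

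$$\Big|\int\chi_nA(t,\nu)\overline{A(s,\nu)}e^{im(\xi(t,\nu)-\xi(s,\nu))}d\nu\Big|\le\frac{C_m}{(1+|t-s|)^2}.$$

Schur's test yields

$$\int_n^{n+1}\Big|\int_JhAe^{im\xi}dt\Big|^2d\nu\le C_m\int_J|h|^2. \tag{15}$$

Unimodality gives $\sum_n\sup_{[n,n+1]}g\le1+3\Gamma$. This proves (14), and (13) is its dual.

For the last claim, take $U$ as defined after Lemma 1 and write

$$\langle uAe^{im\xi}\rangle=\sum_ne^{imnt}\psi_n(t),\qquad \psi_n=\int_n^{n+1}UAe^{im(\xi-nt)}d\nu .$$

The derivative $\dot\psi_n$ has the same form, with amplitude $\partial_tA+im(V-n)A$. This amplitude and its first two $\nu$-derivatives are bounded on $[n-1,n+2]$, uniformly in $n$. The dual of (15) therefore gives $\|\psi_n\|_{H^1(J)}^2\le C_m\int_n^{n+1}|U|^2$.

On a unit interval $J'$, write $\psi_n(t)=\psi_n(t')+\int_{t'}^t\dot\psi_n$. Parseval's identity and Minkowski's inequality, followed by an average over $t'\in J'$, give

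$$\Big\|\sum_ne^{imnt}\psi_n\Big\|^2_{L^2(J')}\le C\sum_n\|\psi_n\|^2_{H^1(J')}.$$

Sum over unit intervals and use $\int|U|^2\le\Gamma\|u\|^2$. ∎

We now compare the true phases with the reference flow. Put

$$\varphi=\theta-\xi(t,\omega),\qquad Y(T)=\int_0^T\|\dot\varphi\| .$$

By (4) and (10),

$$\|\dot\varphi\|\le C\big(q+\mathcal Eq+\delta+Ke^{-at}\big). \tag{16}$$

For $t\ge\tau$ we have

$$Z_+(t,t-\tau)=\langle v_\tau A_\tau e^{2i\xi}\rangle,\qquad v_\tau=e^{i(\varphi(t)+\varphi(t-\tau))},\qquad A_\tau=e^{-i(\xi(t)-\xi(t-\tau))}. \tag{17}$$

By (11), $A_\tau/[C(1+\tau)^2]$ satisfies all the hypotheses of Lemma 3 on $[\tau,\infty)$. Apply Lemmas 1 and 3 to (17) and integrate against $\frac12e^{-\tau/2}d\tau$. Apply them also with $A=1$ and $v=e^{im\varphi}$. This gives

$$\int_0^TQ^2\le C\Gamma(1+Y(T)),\qquad \int_0^TR_m^2\le C_m\Gamma(1+Y(T)). \tag{18}$$

Moreover,

$$Y(\infty)<\infty\quad\Longrightarrow\quad Q\to0\ \text{ and }\ R_m\to0\ \text{ for all }m\ge1. \tag{19}$$

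To see this, note that $\varphi$ then converges in $L^2$. It is therefore enough that $\int UAe^{im\xi}d\nu\to0$ for fixed $U\in L^1$ and $A=1$ or $A=A_\tau$. For smooth compactly supported $U$ this follows from (11) by one integration by parts, and such $U$ are dense in $L^1$. Dominated convergence in $\tau$ then handles $Q$.

*Proof of Theorem 1:* Take $32\pi K\Gamma\le1$. By (3), (4) and (6),

$$p\le4\pi K\Gamma(1+2P)+\delta+2Ke^{-t}\le\tfrac18+\tfrac14P+\delta+2Ke^{-t}.$$

Since $\dot P=p-P/2$, we get $\limsup P\le\frac12+4\delta$ and $\limsup p\le\frac14+2\delta$. If $\delta\ge1$, the theorem follows from (5).

If $\delta<1$, then eventually $P\le5$. Restart at such a time. By (6), the integral in (T1) is at most $22\pi K\Gamma$, so Lemma 2(a) applies when $c_d$ is small. Then (16) and (18) give

$$Y(T)\le C\big(K\Gamma(1+Y(T))+\delta T+K\big),$$

with $C$ depending only on $d$. Decreasing $c_d$, we absorb the term in $Y$ and obtain $Y(T)\le C(1+K+\delta T)$. Now use (18) and (19). ∎

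*Proof of Theorem 2:* Restart so that $I=[0,T]$. By Lemma 2(b), $H$ is tame. We have $K\le\frac43$, $K(1+\Gamma)\le\Lambda+2$, and $q\le Kr^2\le2r^2$ on $I$. It suffices to prove

$$\int_0^Tq\le C(1+\delta T), \tag{20}$$

because (16), (18) and (19) then give both assertions.

For $d=2$ and large $K\Gamma$, the absorption argument of Theorem 1 fails however small $r$ is. We use instead that $F$ oscillates, so that the net displacement of $\varphi$ is much smaller than its total variation.

If $\delta\ge r^2$, (20) is immediate, so assume $\delta<r^2<1$. Define $t_*$ by $e^{-at_*}=r^2$. We show that, for suitable $L\ge1$ and $r$, there is no interval $J=[t_1,t_2]\subset[t_*,T]$ with

$$\delta|J|\le r^2,\qquad \int_Jq=L. \tag{21}$$

This implies $\int_0^Tq\le2r^2t_*+L(1+\delta T/r^2)$, which is (20).

Suppose such a $J$ exists. In the rest of the proof, constants do not depend on $L$ or $r$. By (16), $\|\dot\varphi\|\le C(r^2+e^{-at})$ on $I$. For intervals $J'\subset J$ and for $t\in J$, $\tau\le t$, we also have

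$$\int_{J'}\|\dot\varphi\|\le C\Big(\int_{J'}q+r^2\Big),\qquad \|\varphi(t)-\varphi(t-\tau)\|\le Cr^2e^{\tau/4}. \tag{22}$$

*Step 1: one block.* Let $J'=[t',t'']\subset J$ with $\int_{J'}q\le\alpha\le1$. We claim that

$$\|\varphi(t'')-\varphi(t')\|\le C(\alpha^2+r). \tag{23}$$

At each vertex, regard $F$ as a given function of time. Let $y_\kappa$ solve (7) with input $\omega+\kappa F$, $0\le\kappa\le1$, so that $y_0=\xi$. By (4) and (10), $\int_{J'}\|\dot\theta-\dot y_1\|\le Cr^2$.

The derivative $w_\kappa=\partial_\kappa\dot y_\kappa=(1+\rho_{y_\kappa})F$ satisfies $|w_\kappa|\le C(q+\mathcal Eq)\le Cr^2$. Differentiating once more,

$$|(1+T_{y_\kappa})\partial_\kappa w_\kappa|\le d^2\int_0^t|H(t,s)|\Big(\int_s^t|w_\kappa|\Big)^2ds\le Cr^2\,\mathcal E|w_\kappa| .$$

Hence $\int_{J'}|\partial_\kappa w_\kappa|\le Cr^2(\alpha+r^2)$. Taylor's formula in $\kappa$ now gives, with an error measured in $\|\cdot\|$,

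$$\varphi(t'')-\varphi(t')=\int_{J'}G(s,\omega)F(s)\,ds+O(r^2),\qquad G(s,\nu)=1+\int_s^{t''}\rho_\nu(t,s)\,dt .$$

The error includes the response to $F$ at times before $t'$. The function $G$ is real, and by (12) it is bounded together with its first two $\nu$-derivatives.

In the notation of (17),

$$F(s)=K\operatorname{Im}\int_0^se^{-\tau}Z_+(s,s-\tau)^d\,\overline{v_\tau}^{\,d}\,\overline{A_\tau}^{\,d}\,e^{-2id\xi(s,\omega)}d\tau .$$

Replace $v_\tau(s)$ by $e^{2i\varphi(t')}$. By (22), these differ by at most $C(\alpha+r^2e^{\tau/4})$ in norm. So $F(s)$ changes by at most $C(\alpha+r^2)q(s)$, and the integral over $J'$ changes by at most $C(\alpha^2+r^2)$.

What remains is

$$\operatorname{Im}\Big[e^{-2id\varphi(t')}\int_{J'}q(s)A(s,\omega)e^{-2id\xi(s,\omega)}ds\Big],\qquad qA=GK\int_0^se^{-\tau}Z_+(s,s-\tau)^d\,\overline{A_\tau}^{\,d}d\tau ,$$

with $A=0$ where $q=0$. Since $|Z_+|^d\le|Z_+|^2$ and $(1+\tau)^2e^{-\tau}\le Ce^{-\tau/2}$, we have $|\partial_\nu^jA|\le C$ for $j\le2$. By (14), the squared norm of this term is at most

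$$C(1+\Gamma)\int_{J'}q^2\le C(1+\Gamma)Kr^2\alpha\le Cr^2 .$$

This proves (23).

*Step 2: summing the blocks.* Assume $r\le L^{-2}$. Divide $J$ into $n=\lceil r^{-1/2}\rceil$ blocks, each with $\int q=L/n\le1$. By (23),

$$\sup_{t\in J}\|\varphi(t)-\varphi(t_1)\|\le C(L^2/n+nr)\le CL^2\sqrt r .$$

*Step 3: the contradiction.* On $J_\tau=J\cap[\tau,\infty)$, write $v_\tau=e^{2i\varphi(t_1)}+\tilde v_\tau$. Step 2 and (22) give

$$\|\tilde v_\tau\|\le CL^2\sqrt r\,e^{\tau/4},\qquad \int_{J_\tau}\|\partial_t\tilde v_\tau\|\le C(L+\tau),$$

and trivially $\|\tilde v_\tau\|\le2$. Apply Lemma 3 to the constant part, and Lemmas 1 and 3 to $\tilde v_\tau$. We obtain

$$\int_{J_\tau}|Z_+(t,t-\tau)|^2dt\le C\Gamma(1+\tau)^4\big[1+L^2\sqrt r\,e^{\tau/4}(L+\tau)\big].$$

Integration against $\frac K2e^{-\tau/2}d\tau$ yields

$$L=\int_Jq\le C_1(1+L^3\sqrt r),$$

where $C_1\ge1$ depends only on $d$ and $\Lambda$. The choice $L=3C_1$, $r=L^{-6}$ makes this false, so (21) is impossible. ∎

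*Proof of Theorem 3:* Here let $p=\|\dot\theta-\omega\|_\infty\le2K$, for which (5) and (6) still hold, and put $\bar p=\limsup p$. Let $L\ge1$ and $r=L^{-2}$, and suppose that $\bar p\ge L/r$. Constants depend only on $d$ and $\Lambda$.

Consider a late interval $J=[t',t'']$ of length at most $L/\bar p\le1$, on which $p\le2\bar p$. Split the force $\mathcal F[\theta]+F$ according to the lag $t-s$.

By (5), lags below $r$ contribute at most $CK\Gamma(1+r\bar p)\le Cr\bar p$. By (6), lags above $1/r$ contribute at most $Ce^{-1/(2r)}\bar p\le Cr\bar p$. Eventually $|E|\le r\bar p$ as well. The integral of these terms over $J$ is at most $CrL$.

The remaining lags contribute to $\int_J(\dot\theta-\omega)$ the amount

$$\sum_\pm K\operatorname{Im}\int_0^{t''}e^{\mp id\theta(s)}\int_Jh^\pm_s(t)e^{-id\theta(t)}dt\,ds,\qquad h_s^\pm(t)=e^{-(t-s)}Z_\pm(t,s)^d\,\mathbf 1_{r\le t-s\le1/r}.$$

The hypothesis, (5) and the symmetry of $|Z_\pm|$ give $\int_J|h_s^\pm|^2\le Cr^2\Gamma Le^{-2(t'-s)_+}$. Lemma 1 with $v=ue^{-id(\theta-\omega t)}$ gives $\int_J|\langle ue^{-id\theta}\rangle|^2\le C\Gamma L\|u\|^2$. Its dual form is

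$$\Big\|\int_Jhe^{-id\theta}dt\Big\|^2\le C\Gamma L\int_J|h|^2 .$$

By Minkowski's inequality in $s$, these lags also contribute at most $CK\Gamma rL\le CrL$ in norm.

Thus on every late interval $J$ of length $L/\bar p$, the function $\theta-\omega t$ stays within $CrL$ of its initial value in $L^2$, and its variation is at most $2L$. Write $Z_\pm(t,s)=\langle v(s)e^{\pm i\omega s}\rangle$, and split $v$ into its initial value on $J$ and its increment. Lemma 1 then improves (5) to

$$\int_J|Z_\pm(t,s)|^2ds\le C\Gamma(1+rL^2)=2C\Gamma .$$

Sum this over consecutive such intervals preceding $t$, with the weight $e^{-(t-s)}$. Early times contribute $o(1)$, and $\sum_{j\ge0}e^{-jL/\bar p}\le2\bar p/L$. Equation (3) gives $\bar p\le C_2\bar p/L$, which is false for $L=2C_2+1$.

For this $L$ we conclude that $\bar p<L^3$. The bound on $R_m$ follows from (5). ∎

*Proof of Theorem 4:* Extend $\theta$ to negative times by $\theta(s)=\theta(0)$, and start all memory integrals at $-\infty$, including the one in $Q$. This reproduces the Hebbian initial weights, so (3) holds with $E=0$. At negative times $y,\xi,w$ vanish and $\varphi=\theta(0)$. The proof of Lemma 2(b) is unchanged, and (17) now holds for all $t,\tau\ge0$.

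We have $q(0)\le K\zeta'^2$. For small $\zeta'$, let $[0,T)$ be the maximal interval on which $q<\Delta/2$. On it the inputs $\omega+\kappa F$, $0\le\kappa\le1$, are bounded by $2\Delta$. We first verify (T1)–(T3) on $[0,T)$ along solutions of (7) with $|h|\le2\Delta$, with constants independent of $T$. Only the case $\Delta\le c(1+K)$ needs proof, and (T1) holds with $M=2K$.

For a path $y$ put $\alpha_y(t)=\int_0^\infty e^{-\tau}(y(t)-y(t-\tau))\,d\tau$. Then

$$\dot y=\dot\alpha_y+\alpha_y,\qquad y(t)-y(s)=\alpha_y(t)-\alpha_y(s)+\int_s^t\alpha_y. \tag{24}$$

Let $D(t)$ be the supremum of $|\alpha_y-\alpha_{\tilde y}|$ over times up to $t$ and over pairs of solutions with inputs bounded by $2\Delta$. It is continuous, and $D(0)=0$.

We can write $\mathcal F[y]=K\int_0^\infty e^{-\tau}\langle\sin X\rangle d\tau$, where $X$ is the increment of $\theta_1+\dots+\theta_d-dy$ over $[t-\tau,t]$ and the average is over $d$ independent vertices. By (24), $|X|\le d(2+\tau)D$. Expanding the sine gives

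$$\dot\alpha_y+(1+\ell)\alpha_y=h+\ell\langle\alpha_\theta\rangle+O(\ell D^3).$$

Subtracting two such equations, we find $D\le4\Delta/(1+\ell)+C_dD^3$. For small $c$, continuity gives $D\le8c$.

In the linearized equation put $z=\int_0^tw$ and $b=\alpha_z$. Since $|1-\cos X|\le X^2/2$, the equation becomes

$$\dot b+(1+\ell)b=h+\ell\,\mathcal Nb,\qquad |\mathcal Nb(t)|\le C_dc^2\sup_{s\le t}e^{-(t-s)/2}|b(s)|,$$

with $\mathcal N$ linear and $w=\dot b+b$. Take $C_dc^2\le\frac14$.

By Duhamel's formula, a unit impulse at time $s$ produces $|b(t)|\le2e^{-(t-s)/2}$. Since $w=h-\ell b+\ell\mathcal Nb$, this gives (T2). For $h\equiv1$ the same formula gives

$$|b|\le\frac2{1+\ell},\qquad b(t)\ge\frac{\frac12-e^{-t}}{1+\ell},$$

and (24) gives (T3).

Constants may now depend on all parameters, but not on $T$. The bounds (11) hold for $|\nu|\le2\Delta$. The proof of (13) applies with a single cutoff supported in $[-2\Delta,2\Delta]$. By (10), $Y(t)\le C\int_0^tq$.

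In (17) write $v_\tau=e^{2i\theta(0)}+\tilde v_\tau$. The first term may be replaced by its conditional expectation given $\omega$, which has norm at most $\zeta'$. On $[0,t]$ the second has norm and variation at most $2Y(t)$. Lemma 1 and (13) give, for $s\le t<T$,

$$Y(t)\le C\int_0^tq\le C'\big(\zeta'^2+Y(t)^2\big),\qquad |Z_+(t,s)|\le\zeta'+2Y(t).$$

For small $\zeta'$, continuity gives $Y\le2C'\zeta'^2$ and $|Z_+|\le2\zeta'$. Then $q\le4K\zeta'^2\le\Delta/4$, so $T=\infty$. Thus $R_2\le2\zeta'$ at all times, and (19) gives $R_m\to0$. ∎

*Proof of Proposition 5:* First let each $(d+1)$-set be a simplex independently, with probability $\pi_N\sim k/\binom{N-1}d$. The degrees $k_i$ are binomial and asymptotically pairwise independent. So $\langle k_i\rangle\to k$ and $\langle k_i^2\rangle\to k^2+k$ in probability.

Consider the multilinear form

$$\sum_{i_0,\dots,i_d\ \mathrm{distinct}}\big(\mathbf 1_{\{i_0,\dots,i_d\}\text{ is a simplex}}-\pi_N\big)\,z^{(0)}_{i_0}\cdots z^{(d)}_{i_d}.$$

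For fixed sign vectors $z^{(j)}$ it is a sum over $(d+1)$-sets of independent, centred, bounded variables, with total variance $O(kN)$. By Bernstein's inequality, its modulus exceeds $C_dN\sqrt k$ with probability at most $2e^{-(d+2)N}$. A union bound covers all $2^{(d+1)N}$ choices of signs. Multilinearity extends the bound to complex entries of modulus at most one, at the cost of a factor $2^{d+1}$.

Let $u_i(z)$ be the difference inside the modulus in the definition of $\mathrm{disc}$. Choosing $z^{(0)}$ to align the phases of the $u_i$, we obtain $\langle|u|\rangle\le Ck^{-1/2}$ uniformly in $z$. Since $|u_i|\le2+|k_i/k-1|$,

$$\|u\|^2\le2\langle|u|\rangle+\|u\|\,\|k_i/k-1\| .$$

The last norm tends to $k^{-1/2}$, so $\|u\|\le Ck^{-1/4}$.

For cliques we use the theorem of Riordan [19] ($d\ge3$) and Heckel [20] ($d=2$). It states that there is $\epsilon_0>0$ such that, if $p_N\le N^{-2/(d+1)+\epsilon_0}$, then $G(N,p_N)$ can be coupled with the independent model, for some $\pi_N\sim p_N^{\binom{d+1}2}$, so that with probability tending to one every simplex is a clique. Here $p_N=\Theta(N^{-2/(d+1)})$, so the theorem applies.

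Let $k_i'$ be the clique degrees. Pairs of cliques at $i$ that share $j$ vertices, $2\le j\le d$, contribute $O(N^{-(j-1)(1-j/(d+1))})=o(1)$ to $\mathbb E\,k_i'^2$. Hence $\mathbb E\langle k_i'^2\rangle\to k^2+k$. On the coupling event $k_i'\ge k_i$, and it follows that

$$\langle(k_i'-k_i)^2\rangle\le\langle k_i'^2\rangle-\langle k_i^2\rangle\to0$$

in probability. The extra cliques therefore change $\mathrm{disc}$ by $o(1)$. The same is true if the empirical mean degree is used in place of $k$. ∎

**Conclusion:** We treated Hebbian pure simplicial complexes with the weight dynamics retained in full. In the infinite system with uniform frequencies, the threshold below which all solutions desynchronize is of order $\mu\Delta/\varepsilon$ for every memory time. Under the condition $d\lambda\varepsilon\le16\mu^2/3$, no solution, stationary or not, can keep the two-time coherence $Q$ small without losing it altogether. With Hebbian initial weights and a frequency interval that is small compared with $\mu$, incoherence is stable at every coupling. The first two conclusions survive on sparse random complexes in time-averaged form, up to an error that vanishes as the mean degree grows.

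We have not proved that $\lambda_*=\lambda_c$, and our constants are not meant to be useful at the mean degree $12$ simulated in [6]. For long memory and couplings near $\lambda_c$ we have only the approximate dichotomy of Theorem 3. Whether an exact gap persists there remains open.
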